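# Mirrored Sampling and Sequential Selection on Convex Quadratics: Exact Rates and an Unbounded Gain over Elitist Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Auger, Brockhoff and Hansen computed convergence rates on the sphere for non-elitist evolution strategies (ESs) with mirrored sampling and sequential selection. Their simulations show that such a strategy can beat the (1+1)-ES by a constant factor. We extend the exact rates beyond the sphere and prove that the gain is unbounded. On quadratics whose eigenvalues are multiple and far apart, we determine the optimal rate over all step-size rules up to a factor $1+o(1)$. It is a product of sphere rates divided by the logarithms of the eigenvalue ratios. Elitist and unmirrored single-parent strategies are instead limited to a rate of order $1/\kappa$, where $\kappa$ is the condition number. We also give a single comparison-based step-size rule that converges linearly on every positive definite quadratic, with a cost polylogarithmic in $\kappa$ in each fixed dimension.

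**Key-words:** evolution strategies, mirrored sampling, sequential selection, step-size adaptation, lower bounds

## 1 Introduction

A single-parent evolution strategy (ES) minimizes a function $f:\mathbb R^d\to\mathbb R$ by sampling $\lambda$ offspring around its current point and comparing their values. The $(1,\lambda)$-ES always moves to an offspring. The elitist $(1+\lambda)$-ES moves only if this improves $f$.

Mirrored sampling and sequential selection were introduced for these strategies in [Auger et al., 2010]. That report gives exact convergence rates on spherical functions when the step-size is proportional to the distance to the optimum. A numerical evaluation of the rates shows that the non-elitist $(1,4_m^s)$-ES is faster than the (1+1)-ES. Elitist strategies benefit as well: in large dimension, the two techniques improve the (1+1)-ES by 16% [Auger et al., 2011a]. Further constant factors come from recombination [Auger et al., 2011b] and orthogonal samples [Wang et al., 2019].

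On a quadratic $x^THx$ with condition number $\kappa$, the known guarantees for isotropic ESs deteriorate linearly in $\kappa$. The (1+1)-ES with the 1/5 rule needs $\Theta(\kappa d)$ evaluations to halve the error on a family of quadratics with two eigenvalues [Jägersküpper, 2005]. It achieves a rate of order $h_{\min}/\operatorname{tr}H$, with $h_{\min}$ the smallest eigenvalue, when $\operatorname{tr}(H^2)/(\operatorname{tr}H)^2$ is small [Morinaga et al., 2021]. Linear convergence of non-elitist ESs is studied, without explicit rates, in [Touré et al., 2023, Gissler, 2026].

For gradient descent, occasional long steps reduce the dependence on $\kappa$ [Young, 1953, Altschuler and Parrilo, 2023]. The closest such work is the Big-Step-Little-Step method [Kelner et al., 2022], whose bounds contain one logarithm per spectral gap. We borrow its recursive interleaving of long and short steps. That method uses exact gradients or mini-batch averages, whereas an ES must move along a single random vector chosen by comparisons.

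**Objectives of this paper.** We show that mirrored non-elitist ESs can exploit long steps (Theorem 1), that our way of doing so has the optimal order (Theorem 2), and that elitist or unmirrored ESs cannot exploit them (Theorem 3). The main result, Theorem 4, identifies the optimal rate including its leading constant. The optimal sphere rates of [Auger et al., 2010] are its special case with one eigenvalue.

## 2 Mirrored Sampling, Sequential Selection and Long Steps

Throughout, $f(x)=g(x^THx)$ with $g$ strictly increasing and $H$ symmetric positive definite, and $X_0\neq0$.

**Selection schemes.** Iteration $k$ draws independent standard normal vectors $N^1,\dots,N^\nu$. Without mirroring, $\lambda=\nu$ and the offspring are $X_k+\sigma_kN^j$. With mirroring, $\lambda=2\nu$ and the offspring are $X_k+\sigma_kN^1$, $X_k-\sigma_kN^1$, $X_k+\sigma_kN^2,\dots$, in this order.

Sequential selection stops the evaluations at the first offspring that beats the parent. Comma selection takes the best evaluated offspring, while elitist selection also lets the parent compete. A *scheme* is any combination of these options. The *mirrored comma schemes* are the $(1,\lambda_m)$-ES and the sequential $(1,\lambda_m^s)$-ES. We write $X_{k+1}=X_k+\sigma_kZ$ and denote by $\Lambda$ the number of offspring evaluated.

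**Scores.** For parent $x$ and step-size $\sigma$, let $\mathbf e=Hx/\|Hx\|$ and $s=\sigma/\|Hx\|$. The function $f$ ranks the offspring according to their *scores*

$$S^{j,\pm}=\pm\xi_j+\tfrac s2Q_j,\qquad \xi_j=\langle \mathbf e,N^j\rangle,\quad Q_j=(N^j)^THN^j, \tag{1}$$

and the parent has score 0. Ties have probability zero. A comparison between two mirror images is called *inner*, and all other comparisons are *outer*.

Since $S^{j,+}+S^{j,-}>0$, at most one member of a pair beats the parent. In an elitist or unmirrored scheme, the outer comparisons therefore determine $Z$. In a mirrored comma scheme,

$$Z=-\operatorname{sign}(\xi_J)\,N^J. \tag{2}$$

Here $J$ minimizes $S_j=\min_\pm S^{j,\pm}$, except that sequential selection takes the first $j$ with $S_j<0$ if there is one. The outer comparisons determine $J$, and $1_{\{J=j\}}$ is nonincreasing in $S_j$.

**A comparison-based step-size rule.** Our rule spends a few evaluations on measuring the scale, as does two-point adaptation [Hansen, 2008]. A *probe* at $x$ draws five fresh standard normal vectors $N$. It returns the largest power of two $\hat\sigma$ such that each of the five pairs $x\pm\hat\sigma N$ contains a point better than $x$. This value is found by doubling or halving the result of the previous probe, initially 1.

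An iteration with *multiplier* $\mu$ runs a probe and sets $\sigma=\mu\hat\sigma$. A *word* $\omega=(\mu_1,\dots,\mu_r)$ is a finite sequence of multipliers that are powers of two. Its *cost* is $|\omega|=\sum_i(1+\ln(1+\mu_i))$. Enumerate the nonempty words as $\omega_1=(1),\omega_2,\dots$ The *long-step rule* proceeds in rounds $j=2,3,\dots$ as follows.

1. The candidates of round $j$ are those of the first $\lfloor\sqrt j\rfloor$ words that cost at most $j$.
2. A *block* with word $\omega$ consists of $\lfloor j/|\omega|\rfloor$ repetitions of $\omega$. An extra probe is made at each block boundary. The *merit* of a block is $\ln(\hat\sigma_{\rm before}/\hat\sigma_{\rm after})$.
3. The round first runs one block per candidate. It then runs $j$ more blocks, each with a candidate whose latest merit is highest.

The rule uses no knowledge of $H$ or of the optimum.

## 3 Convergence Rates on Quadratics and Lower Bounds

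**Preliminaries.** A step-size rule is any measurable, possibly randomized, choice of $\sigma_k>0$ made before the vectors of iteration $k$ are drawn. It may use $H$, the optimum and the whole past. Let $T_k$ count all evaluations up to iteration $k$, including probes. A rule *attains speed* $R$ if

$$\limsup_{k\to\infty}\frac1{T_k}\ln\frac{\|X_k\|}{\|X_0\|}\le -R\quad\text{a.s.} \tag{3}$$

The speed of a scheme is *limited by* $R$ if, for every rule, the corresponding $\liminf$ is a.s. at least $-R$. The *optimal speed* $R_A^*(H)$ of a scheme $A$ is the supremum of the attainable speeds.

On the sphere in $\mathbb R^n$, with a unit vector $u$ as parent and step-size $t$, define

$$R_A(n)=\sup_{t>0}\frac{-E\ln\|u+tZ\|}{E\Lambda}. \tag{4}$$

Up to sign, the quotient is the convergence rate in Theorems 2, 4 and 6 of [Auger et al., 2010]. For instance,

$$R_{(1,2_m)}(n)=\sup_{t>0}\,-\tfrac14E\ln\left(1-2t\,|[N]_1|+t^2\|N\|^2\right).$$

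For mirrored comma schemes and $n\ge2$, Lemmas 2 and 4 below give $0<R_A(n)<\infty$.

**Why do long steps help?** A step long enough to make progress in a flat direction has very large $s$. The terms $sQ_j/2$ in (1) then hide the gradient from every outer comparison, but they cancel in the inner comparisons. By (2), a mirrored comma scheme still moves to the correct side, although $f$ increases greatly. The damage lies in the steep directions, where short steps repair it in logarithmic time.

**Convergence rate of the long-step rule.** A *clustering* of $H$ partitions its eigenvalues, counted with multiplicity, into $m$ groups. Group $l$ has $n_l$ members, all in $[h_l,2h_l]$, and we require $K_l:=h_{l+1}/h_l\ge\max(n_l,n_{l+1})^2$. Set

$$\mathcal C_l=\prod_{j=l}^m n_j\ \prod_{j=l}^{m-1}(1+\ln K_j). \tag{5}$$

**Theorem 1.** *For every $H$ and every clustering of $H$, a mirrored comma scheme with the long-step rule attains speed*

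$$\max\left\{c(\lambda)\frac{h_{\min}}{\operatorname{tr}H},\ \frac{c(\lambda,m)}{\mathcal C_1}\right\},$$

*where the positive constants depend only on their arguments.*

*Proof: see Section 5.1.*

Every $H$ has the clustering into single eigenvalues. Hence the speed is always at least $c(\lambda,d)/(1+\ln\kappa)^{d-1}$.

**Lower bound for comma selection.** In Theorems 2 and 4, $h_1<\dots<h_m$ are the distinct eigenvalues of $H$, the $n_l$ are their multiplicities, and again $K_l=h_{l+1}/h_l$.

**Theorem 2.** *If all $n_l\ge2$, the speed of every comma scheme is limited by*

$$\frac{C(\lambda,m)}{\prod_{l\le m}n_l\ \prod_{l<m}\ln(1+K_l/n_l)}.$$

*Proof: see Section 5.2.*

If $K_l\ge\max(n_l,n_{l+1})^2$ for all $l$, then $\ln(1+K_l/n_l)\ge(1+\ln K_l)/4$. Theorems 1 and 2 then match up to a factor depending only on $\lambda$ and $m$. For arbitrary gaps they match up to a factor depending only on $\lambda$ and $d$.

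**Lower bound for elitist or unmirrored schemes.** Both mirroring and comma selection are needed for the acceleration.

**Theorem 3.** *Let $\kappa>1$, and let the smallest and the largest eigenvalue of $H$ both be multiple. The speed of every scheme that is elitist or unmirrored is limited by $C(\lambda)/\kappa$.*

*Proof: see Section 5.3.*

**Exact optimal convergence rate.** For large gaps, the sphere rates determine the leading constant.

**Theorem 4.** *Fix a mirrored comma scheme $A$ and multiplicities $n_1,\dots,n_m\ge2$. As $K=\min_lK_l\to\infty$,*

$$R_A^*(H)=(1+o(1))\;R_A(n_m)\prod_{l=1}^{m-1}\frac{2R_{(1,2_m)}(n_l)}{\ln K_l}. \tag{6}$$

*The speed is also limited by an expression of this form. No relation between the different gaps is assumed. For $m=1$, the formula holds without error term.*

*Proof: see Section 5.4.*

The steepest eigenspace sees the scheme $A$ on a sphere. In the other eigenspaces, the choice among pairs is asymptotically blind, so every scheme acts there like the $(1,2_m)$-ES. Each of these long steps has to be paid for by reducing the next eigenspace by a factor $K_l$.

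## 4 Application to Functions with Two Scales

**Comparison with the (1+1)-ES.** Let $H=\operatorname{diag}(I_{n_1},\kappa I_{n_2})$ with $n_1,n_2\ge2$. For every mirrored comma scheme $A$, as $\kappa\to\infty$,

$$R^*_A(H)\sim\frac{2R_{(1,2_m)}(n_1)\,R_A(n_2)}{\ln\kappa},\qquad R^*_{(1+1)}(H)\le\frac C\kappa .$$

The second bound also holds for the mirrored sequential $(1+2_m^s)$-ES. Thus already the $(1,2_m)$-ES is faster than both elitist strategies by a factor of order at least $\kappa/\ln\kappa$.

This remains true if the non-elitist ES uses only comparisons while the elitist ES receives ideal step-sizes. For $n_1=n_2=d/2$ and $\kappa\ge d^2/4$, the long-step rule needs asymptotically $O(d^2\ln\kappa)$ evaluations per halving of the error, compared with $\Theta(\kappa d)$ in [Jägersküpper, 2005].

**Scope.** The results concern isotropic sampling, noiseless evaluations and the limit $k\to\infty$. Mirroring across iterations, as used for odd $\lambda$, is not covered. The constant in (6) is approached by a rule that knows $H$ and the optimum. For the long-step rule we prove optimality only up to a constant factor.

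## 5 Appendix

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\lambda$ and $m$ and may change from line to line. We write $\|\cdot\|_2$ for the $L^2$ norm and $a^\pm$ for positive and negative parts.

"LLN" refers to the following martingale law of large numbers [Hall and Heyde, 1980]. An adapted process whose increments have bounded conditional variances differs from the sum of their conditional means by $o(k)$ a.s. It is combined with potential functions as in [Morinaga et al., 2021].

For standard normal $\xi$ and $N$, positive definite $B$, and $t,z>0$, we have

$$\big\|\ln^-|1+t\xi|\big\|_2\le C\min(t,1), \tag{7}$$

$$\Pr(N^TBN\le z\operatorname{tr}B)\le2\sqrt z. \tag{8}$$

For (7), the density of $1+t\xi$ on $[-\frac12,\frac12]$ is at most $C\min(t^2,1)$, and outside this interval $\ln^-|1+t\xi|\le\min(2t|\xi|,\ln2)$. For (8), let $b_i$ be the eigenvalues of $B/\operatorname{tr}B$. The exponential Markov inequality gives the bound $\exp(1)\prod_i(1+2b_i/z)^{-1/2}\le\exp(1)\sqrt{z/2}$.

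### 5.1 Proof of Theorem 1

*Proof.* Call a word *contracting* if there is a constant $C_H$ such that $i$ repetitions from any point $x$ give $E\|X\|^2\le C_H4^{-i}\|x\|^2$. We first show that the rule attains speed $c(\lambda)/|\omega^*|$ for every contracting word $\omega^*$.

Round $j$ has at most $2j$ blocks. Conditionally on the past, Markov's inequality and Lemma 1 give the following bounds.

- A block with $\omega^*$ fails to divide $\|HX\|$ by $\exp(j/(2|\omega^*|))$ with probability exponentially small in $j$.
- During any block, $\|HX\|$ exceeds $\exp(Cj)$ times its initial value with probability at most $\exp(-j)$.
- The variable $Y$ of Lemma 1 satisfies $|\ln Y|>7\ln j$ with probability $O(j^{-7/2})$.

Let $\beta=1/(3|\omega^*|)$. By Borel–Cantelli, a.s. in all late rounds, every merit is at least $-Cj$ and every merit of $\omega^*$ is at least $\beta j$. A word with a merit below $\beta j$ is then not used again in that round. So at most $\sqrt j$ blocks of the round have merit below $\beta j$.

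The merits telescope. If iteration $k$ lies in round $j$, it follows that

$$\ln\|X_k\|\le-\sum_{i<j}(\beta-o(1))i^2+O(j^{3/2})=-(\beta/3-o(1))j^3 .$$

Lemma 1(iii) gives $T_k\le Cj^3$, which proves the claim.

It remains to find contracting words. Let $q(x)=x^THx$. By Lemmas 1 and 2, an iteration with multiplier $\mu$ changes $q$ in expectation by at most $(-c\mu+C\mu^2)\|Hx\|^2/\operatorname{tr}H$, with constants depending only on $\lambda$. Since $\|Hx\|^2\ge h_{\min}q(x)$, repeating a small constant multiplier gives a contracting word of cost at most $C\operatorname{tr}H/h_{\min}$.

Finally, Lemma 3(a) with $l=1$ and $\eta=1/4$ gives a word of cost at most $C\mathcal C_1$ that reduces $\max_ju_j$ by at least a factor 4. This word is contracting. $\square$

**Lemma 1.** *For a probe at $x$, let $Y=\hat\sigma\operatorname{tr}H/\|Hx\|$. The following hold with constants depending only on $\lambda$.*

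*(i) Conditionally on the past, $\Pr(Y>z)\le Cz^{-9/4}$ and $\Pr(Y<z)\le C\sqrt z$. In particular, $EY\ge c$ and $EY^2\le C$.*

*(ii) $\|HX_{k+1}\|/\|HX_k\|\le(1+\mu_k)W_k$, where $W_k\ge1$ has conditional mean at most $C$.*

*(iii) Almost surely, $T_k\le C\sum_{i<k}(1+\ln(1+\mu_i))$ for all large $k$.*

*Proof.* (i) By (1), $Y^*/2\le Y<Y^*$, where $Y^*$ is the minimum of five independent copies of $2|\xi|/\tilde Q$ and $\tilde Q=Q/\operatorname{tr}H$. A copy exceeds $z$ only if $|\xi|>z^{1/10}$ or $\tilde Q<2z^{-9/10}$. By (8), this has probability at most $Cz^{-9/20}$. A copy is below $z$ only if $|\xi|<\sqrt z$ or $\tilde Q>2/\sqrt z$, which has probability at most $2\sqrt z$.

(ii) Take $W_k=1+Y\max_j\|HN^j\|/\operatorname{tr}H$.

(iii) A probe uses at most $10(2+|\log_2(\hat\sigma/\hat\sigma_{\rm previous})|)$ evaluations, and there are at most two probes per iteration. Up to an initial constant, $T_k$ is thus at most $C$ times

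$$k+\sum_{\text{probes}}|\ln Y|+\sum_{i<k}\Big|\ln\frac{\|HX_{i+1}\|}{\|HX_i\|}\Big| .$$

The positive part of the last logarithm is at most $\ln(1+\mu_i)+\ln W_i$. Its negative part has bounded conditional second moment, by (7) and $\|H(x+\sigma Z)\|\ge|\langle\mathbf e,H(x+\sigma Z)\rangle|$. So do $\ln W_i$ and $\ln Y$. The LLN concludes the proof. $\square$

**Lemma 2.** *Consider a mirrored comma scheme, and let $P$ be the orthogonal projection onto a span of eigenvectors of $H$. For all $x$ and $\sigma$, we have $-E\langle P\mathbf e,Z\rangle\ge0$. If $\|P\mathbf e\|^2\ge\delta>0$, then $-E\langle P\mathbf e,Z\rangle\ge c(\delta,\lambda)>0$.*

*Proof.* Write $\xi_j=\alpha_j+\beta_j$ with $\alpha_j=\langle P\mathbf e,N^j\rangle$, and let $F_j=\operatorname{sign}(\xi_j)1_{\{J=j\}}$. With $Q_j$ and the other vectors fixed, $F_j$ is nondecreasing in $\xi_j$.

Changing the sign of $PN^j$ preserves the law of $N^j$ as well as $Q_j$ and $\beta_j$. It turns $\alpha_j$ into $-\alpha_j$ and $F_j$ into some $F_j'$. Hence $2E[\alpha_jF_j]=E[\alpha_j(F_j-F_j')]$, and the integrand is nonnegative.

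If $|\alpha_j|>|\beta_j|$, the sign of $\xi_j$ changes, and the integrand is at least $|\alpha_j|1_{\{J=j\}}$. Summing over $j$ and using (2),

$$-E\langle P\mathbf e,Z\rangle\ge\tfrac12\Pr\big(|\alpha_j|>1>|\beta_j|\text{ for all }j\big).$$

The $\alpha_j$ and $\beta_j$ are independent centered normal variables, with variances at least $\delta$ and at most 1 respectively. $\square$

For the next lemma, fix a clustering with projections $P_j$. At any position in a word, define the deterministic numbers

$$u_j=\frac{E[X^TP_jHX]}{n_jh_j},\qquad w_j=n_jh_j^2,\qquad U=\sum_jw_ju_j .$$

Partial sums of $U$ are written $U_{<l}$, $U_{\ge l}$ and so on. We have $w_ju_j\le E\|P_jHX\|^2\le2w_ju_j$, and the gap condition gives $n_l^2\le w_{l+1}/w_l\le K_l^{5/2}$. A word has *noise at most* $v$ if no $u_j$ exceeds its initial value by more than $v$ at the end of the word.

**Lemma 3.** *Let $1\le l\le m$ and $0<\eta\le1$. There are words with the following properties for all $z>0$, where $C$ may also depend on $\eta$.*

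*(a) The cost is at most $C\mathcal C_l$. If initially $U_{<l}\le w_lz$ and $u_j\le z$ for $j\ge l$, then the noise is at most $\eta z$, and finally $U_{\ge l}\le\eta w_lz$.*

*(b) The cost is at most $C\mathcal C_l/n_l$. If initially $U_{\le l}\le w_lz$ and $u_j\le v$ for $j>l$, where $z/n_l\le v\le z$, then the noise is at most $\eta v$, and finally $U_{>l}\le\eta w_lz$.*

*Proof.* For $l=m$, the empty word satisfies (b). We proceed by downward induction.

*From (a) at $l+1$ to (b) at $l$.* Let $\rho=w_{l+1}/w_l$ and $r=1+\lceil\log_2\rho\rceil$. Repeat the word (a), with a small parameter $\eta'\le\frac12$, exactly $r$ times. Put $z_i=2^{-i}v+2z/\rho$ for $0\le i<r$. Since $r/\rho\le C/n_l$, we have $\sum_iz_i\le Cv$.

By induction, repetition $i$ satisfies the hypothesis of (a) with $z_i$. Indeed, the noise so far is at most $C\eta'v$. For small $\eta'$ this gives $U_{\le l}\le2w_lz\le w_{l+1}z_i$. For $i\ge1$, the previous repetition left $u_j\le z_{i-1}/2\le z_i$ for all $j>l$.

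At the end, $U_{>l}\le\eta'w_{l+1}z_{r-1}\le3\eta'w_lz$. A small $\eta'$ therefore gives (b). The cost bound follows from $r\le C(1+\ln K_l)$.

*From (b) at $l$ to (a) at $l$.* Write $n=n_l$, $w=w_l$, $\delta=\eta/64$ and $a=\varepsilon/n$, where $\varepsilon$ is chosen small at the end. Let $\mu$ be the power of two in $[a\operatorname{tr}H/h_l,\,2a\operatorname{tr}H/h_l)$. With this multiplier, Lemma 1(i) gives

$$E[\sigma\mid X]\ge ca\|HX\|/h_l,\qquad E\sigma^2\le Ca\varepsilon U/w.$$

Given $X$ and $\sigma$, the expected change of $X^TP_jHX$ is at most

$$2\sigma\|HX\|\,E\langle P_j\mathbf e,Z\rangle+2\nu n_jh_j\sigma^2 .$$

By Lemma 2, $E\langle P_j\mathbf e,Z\rangle\le-c(\delta,\lambda)(\|P_j\mathbf e\|^2-\delta)^+$. The iteration therefore has noise at most $C_1a\varepsilon U/w$, and

$$u_l^{\rm new}\le(1-c_1a)u_l+(2c_1\delta+C_1\varepsilon)\,aU/w. \tag{9}$$

Here $C_1$ and $c_1\in(0,1]$ do not depend on $\varepsilon$.

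Let $\omega'$ be the word (b) with parameter $\varepsilon^2$. Our word is $\omega'$ followed by $r=\lceil\ln(8/\eta)/(c_1a)\rceil$ copies of $(\mu,\omega')$. As long as the accumulated noise is at most $\eta z/m$, we have $U_{\le l}\le3wz$. We then apply (b) with $3z$ in place of $z$, as follows.

- The first $\omega'$ is applied with $v=3z$ and has noise at most $3\varepsilon^2z$.
- After each $\omega'$, we have $U_{>l}\le3\varepsilon^2wz\le wz$, hence $U\le4wz$.
- The next iteration $\mu$ has noise at most $4C_1a\varepsilon z\le z/n$. As $w_j\ge nw$ for $j>l$, it leaves $u_j\le2z/n$ for these $j$.
- The next $\omega'$ is applied with $v=3z/n$ and has noise at most $3a\varepsilon z$.

These noise bounds add up to $3\varepsilon^2z+(4C_1+3)ra\varepsilon z$. Since $ra$ is bounded independently of $\varepsilon$, the sum is at most $\eta z/m$ for small $\varepsilon$. The bounds therefore hold throughout the word.

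By (9), for small $\varepsilon$ each copy of $(\mu,\omega')$ gives $u_l^{\rm new}\le(1-c_1a)u_l+c_1a\eta z/4$. Starting from $u_l\le2z$, we end with $u_l\le\eta z/2$. Hence $U_{\ge l}\le(\eta/2+3\varepsilon^2)wz\le\eta wz$.

For the cost, $\operatorname{tr}H\le2mn_mh_m$ gives $\mu\le4mw_m/w_l$. Thus $1+\ln(1+\mu)\le C\mathcal C_l/n$, while $r\le Cn$. $\square$

### 5.2 Proof of Theorem 2

From now on, a subscript $l$ on a vector denotes its component in the eigenspace of $h_l$. Let

$$t_l=\frac{\sigma}{\|x_l\|},\qquad y_l=sh_l=t_l\|\mathbf e_l\|\le t_l,\qquad \Delta_l=\ln\frac{\|x_l+\sigma Z_l\|}{\|x_l\|}.$$

Once the parent has moved, its projection on any fixed nonzero subspace is a.s. nonzero. The lower-bound arguments start at that time. If the parent never moves, there is nothing to prove.

*Proof.* Since $y_{l+1}=K_ly_l$, concavity of the logarithm gives

$$\min(y_l,1/n_l)\le\frac{\ln(1+y_{l+1})}{n_l\ln(1+K_l/n_l)} .$$

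With $c$ and $C$ from Lemma 6, set $p_1=1$ and $p_{l+1}=Cp_l/(c\,n_l\ln(1+K_l/n_l))$. Let $V(x)=\sum_lp_l\ln\|x_l\|$.

In the weighted sum of the inequalities of Lemma 6, the negative term with index $l<m$ is absorbed by the positive term with index $l+1$. The expected increment of $V$ is thus at least $-Cp_m/n_m$, for all $x$ and $\sigma$. Its variance is bounded by Lemma 4(ii). The LLN gives the result, because $V(x)\le(\sum_lp_l)\ln\|x\|$, $\sum_lp_l\ge1$ and $T_k\ge k$. $\square$

**Lemma 4.** *Let $u\in\mathbb R^n$ be a unit vector, $n\ge2$, and let $N^1,\dots,N^\nu$ be standard normal in $\mathbb R^n$. Let $D$ be any of the variables $D^{j,\pm}=\ln\|u\pm tN^j\|$. With constants depending only on $\lambda$:*

*(i) $\|D^-\|_2\le C\min(t,1)$ and $\|D\|_2\le C(t+nt^2)$.*

*(ii) $\|D-\frac12\ln(1+nt^2)\|_2\le C$.*

*(iii) There is $b\ge1$ such that $E\min_{j,\pm}D^{j,\pm}\ge c\ln(1+t)$ for $t\ge b/n$.*

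*Proof.* Write $\|u+tN\|^2=(1+t\xi)^2+t^2\chi$, where $\chi$ is chi-square with $n-1$ degrees of freedom. Then

$$-\ln^-|1+t\xi|+\tfrac12\ln(1+t^2\chi)\le D\le t|\xi|+\tfrac12t^2\|N\|^2 . \tag{10}$$

Together with (7), this gives (i).

In (ii), the positive part is controlled by $E\exp(2D)=1+nt^2$. For the negative part, use (7), (8), (10) and $\ln(1+t^2\chi)\ge\ln(1+nt^2)-\ln^-(\chi/n)$.

By (8), all $\nu$ variables $\chi$ exceed $cn$ with probability at least $1/2$. So (10) gives

$$E\min_{j,\pm} D^{j,\pm}\ge c\ln(1+nt^2)-C\min(t,1).$$

For $t\ge b/n$, we have $\ln(1+nt^2)\ge\ln(1+bt)\ge\min(t,1)\ln(1+b)$. A large $b$ gives (iii). $\square$

The next lemma couples two rankings by anti-concentration, a device also used in [Gissler, 2026].

**Lemma 5.** *(i) Let $N$ be standard normal in $\mathbb R^2$ and $y>0$. The density of $\langle v,N\rangle+\frac y2\|N\|^2$ is at most $\min(1/y,\,C/\|v\|)$.*

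*(ii) Condition on the components of $N^1,\dots,N^\nu$ in some subspace. Modify each score by at most $r$, where $r$ is a function of these components. Consider a set of comparisons whose modified score differences have conditional densities at most $\varrho$. The conditional probability that one of them changes its outcome is at most $C(\lambda)\varrho r$.*

*Proof.* (i) Up to an additive constant, the variable is $\frac y2\|N+v/y\|^2$. With $a=\|v\|/y$, the density of $\|N+v/y\|^2$ at $z^2$, for $z>0$, is

$$\frac1{4\pi}\int_{-\pi}^{\pi}\exp\left(-\tfrac12(z-a)^2-za(1-\cos\theta)\right)d\theta\le\frac12 .$$

It is also at most $C/a$. For $z\le a/2$, use the first term of the exponent. Otherwise use $1-\cos\theta\ge2\theta^2/\pi^2$. Rescaling gives the claim.

(ii) An outcome changes only if the modified difference lies in $[-2r,2r]$. $\square$

We apply (i) to a plane in an eigenspace that is orthogonal to the conditioned subspace. Such a plane contributes an independent summand of the form (i), up to sign, to every outer difference.

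**Lemma 6.** *For a comma scheme, if all $n_j\ge2$, then $E\Delta_l\ge c\ln(1+y_l)-C\min(y_l,1/n_l)$.*

*Proof.* For $t_l\ge b/n_l$, apply Lemma 4(iii). Otherwise $y_l\le b\min(y_l,1/n_l)$, so it suffices to show $E\Delta_l\ge-Cy_l$. In this range, every candidate value $D$ of $\Delta_l$ satisfies $\|D\|_2\le Ct_l$. This settles the case $\|\mathbf e_l\|\ge1/\sqrt m$.

In the remaining case, $\|\mathbf e_i\|\ge1/\sqrt m$ for some $i\ne l$. Delete the terms $\pm\langle\mathbf e_l,N^j\rangle$ from the scores, and let $Z^\circ$ be the step then selected. The modified scores depend on $N^j_l$ only through its norm, so $Z^\circ_l$ is isotropic. Since $\ln\|\cdot\|$ is subharmonic in dimension at least two,

$$E\ln\|x_l+\sigma Z_l^\circ\|\ge\ln\|x_l\| .$$

Condition on the $N_l^j$. The modified inner differences are normal with variance at least $4/m$. The modified outer differences have bounded densities, by Lemma 5(i) applied to a plane containing $\mathbf e_i$. By Lemma 5(ii), $Z\ne Z^\circ$ with conditional probability at most $C\max_j|\langle\mathbf e_l,N^j\rangle|$. Cauchy–Schwarz now gives $E\Delta_l\ge-Ct_l\|\mathbf e_l\|=-Cy_l$. $\square$

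### 5.3 Proof of Theorem 3

*Proof.* Here the constants depend only on $\lambda$. Let $P$ project onto a fixed plane in the eigenspace of $h_{\min}$. Put $u=Px/\|Px\|$ and $t=\sigma/\|Px\|$. For $z$ in the plane, define

$$\hat D(z)=\ln\|u+tz\|-\ln^+(t\|z\|).$$

By Jensen's formula, $\hat D$ has mean zero on every circle around 0. Lemma 4(i) for $t\le1$ and Lemma 4(ii) for $t\ge1$ give $\|\hat D(\pm PN^j)\|_2\le C\min(t,1)$.

Delete the terms $\pm\langle P\mathbf e,N^j\rangle$ from the scores, and let $Z^\circ$ be the step then selected. As before, $PZ^\circ$ is isotropic, so $E\hat D(PZ^\circ)=0$.

The modified scores of a mirrored pair still have a positive sum. Thus both $Z$ and $Z^\circ$ are determined by outer comparisons. Apply Lemma 5 with a plane in the eigenspace of the largest eigenvalue $h_{\max}$. Given the $PN^j$, the probability of $Z\ne Z^\circ$ is at most $C\max_j|\langle P\mathbf e,N^j\rangle|/(sh_{\max})$. Since $t\|P\mathbf e\|=sh_{\min}$, Cauchy–Schwarz gives

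$$E\hat D(PZ)\ge-\frac{Ct\|P\mathbf e\|}{sh_{\max}}=-\frac C\kappa .$$

The increment of $\ln\|PX_k\|$ is at least $\hat D(PZ)$, which has bounded conditional variance. The LLN, $\|X_k\|\ge\|PX_k\|$ and $T_k\ge k$ conclude the proof. $\square$

### 5.4 Proof of Theorem 4

In this section, constants may depend on $d$ and on previously fixed parameters, but not on the eigenvalues. For a large number $M$, call level $l$ *dominant* if $h_l\|x_l\|\ge Mh_j\|x_j\|$ for all $j\ne l$.

*Proof.* **(i) No rule is faster.** Write $R=R_A(n_m)$ and $G_l=2R_{(1,2_m)}(n_l)$. Fix $0<\varepsilon<1/4$, then a large $M$, and let $K\ge M$ be large. Define

$$\Gamma(x)=\ln\max\Big\{\|x_m\|,\ M\max_{j<m}\frac{h_j}{h_m}\|x_j\|\Big\}.$$

Let $\delta_l=E\Delta_l$ for $l<m$, and let $\delta_m$ be the expected increment of $\Gamma$. We claim that for some $C_0$ and all $x$ and $\sigma$,

$$\begin{aligned}
\delta_l&\ge\ln y_l-C_0 &&(l\le m),\\
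\delta_l&\ge-\min(G_l+\varepsilon,\ C_0y_l) &&(l<m),\\
\delta_m&\ge-(R+\varepsilon)E\Lambda .
\end{aligned} \tag{11}$$

Lemma 4(ii) gives $E\ln\|x_l+\sigma Z_l\|\ge\ln\sigma-C$. The first line follows, because $\|x_l\|\le\|Hx\|/h_l$ and $\exp\Gamma(x)\le M\|Hx\|/h_m$.

For the second line, Lemma 6 gives $\delta_l\ge-Cy_l$, which suffices if $y_l\le K^{-1/2}$. If $t_l\ge b/n_l$, then $\delta_l\ge0$ by Lemma 4(iii). Otherwise $y_m\ge\sqrt K$ and $t_l\le b$, and Lemma 7(ii) gives $\delta_l\ge-G_l-\varepsilon$.

For the third line, suppose first that level $m$ is dominant. Then $\delta_m\ge E\Delta_m$, and we use Lemma 4(iii) if $t_m\ge b/n_m$ and Lemma 7(i) otherwise. If level $m$ is not dominant, the maximum in $\Gamma$ is attained at some $j<m$. Hence $\delta_m\ge E\Delta_j\ge-Cy_m/K$. This suffices for $y_m\le\exp(C_0)$, and for larger $y_m$ the first line gives $\delta_m\ge0$.

Now put

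$$\psi(y)=(\ln y-C_0)^++\varepsilon\min(y,1),\qquad \phi_l=\min\big(G_l+2\varepsilon,\ (C_0+1)y_l\big)\quad(l<m),$$

and $\phi_m=(R+2\varepsilon)E\Lambda$. By (11), $\delta_l\ge\psi(y_l)-\phi_l$ for all $l$. Moreover, for $l<m$ and large $K$,

$$\frac{(1-2\varepsilon)\ln K_l}{G_l+2\varepsilon}\,\phi_l\le\psi(y_{l+1}). \tag{12}$$

To see this, distinguish three cases.

- If $y_l\ge K_l^{-\varepsilon}$, the right side is at least $(1-\varepsilon)\ln K_l-C_0$, and the left side is at most $(1-2\varepsilon)\ln K_l$.
- If $y_l<K_l^{-\varepsilon}$ and $y_{l+1}\ge\exp(C_0+1)$, the left side is $o(1)$ and the right side is at least 1.
- If $y_{l+1}<\exp(C_0+1)$, the left side is at most $Cy_{l+1}(\ln K_l)/K_l\le\varepsilon\min(y_{l+1},1)$.

Set $p_m=1$ and $p_l=p_{l+1}(1-2\varepsilon)(\ln K_l)/(G_l+2\varepsilon)$, and let

$$V(x)=\Gamma(x)+\sum_{l<m}p_l\ln\|x_l\|.$$

By (12), the expected increment of $V$ is at least $-(R+2\varepsilon)E\Lambda$. Its variance is bounded by Lemma 4(ii), since $V$ is a Lipschitz function of the $\ln\|x_l\|$. The LLN, applied to $V$ and to the evaluation count, gives $V(X_k)\ge-(R+2\varepsilon)T_k-o(k)$ a.s.

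As $V(x)\le(\sum_lp_l)\ln\|x\|$, the speed is limited by $(R+2\varepsilon)/p_1$. Since $\varepsilon$ is arbitrary, this proves one half of (6).

**(ii) The rate is approached.** For each $l$, fix a step-size $t_l^*$ for one iteration on the sphere in $\mathbb R^{n_l}$. Use the $(1,2_m)$-ES for $l<m$ and $A$ for $l=m$. Require $B_l=-E\ln\|u+t_l^*Z\|>0$, and let $L$ be the value of $E\Lambda$ for $l=m$.

Fix $0<\varepsilon<1/4$. For small $\gamma\in(0,1)$, these iterations satisfy $E\|u+t_l^*Z\|^\gamma\le\exp(-\gamma(1-\varepsilon)B_l)$. Put

$$q_l=\exp(-\gamma(1-2\varepsilon)B_l),\qquad \bar q_l=\exp(-\gamma(1-3\varepsilon)B_l).$$

A *kick* of level $l$ is an iteration with $\sigma=t_l^*\|x_l\|$ if level $l$ is dominant. Otherwise it is skipped at no cost. An executed kick of level $l<m$ has $y_m\ge Kt_l^*/2\ge\sqrt K$. By Lemma 7, we can fix $M$ such that, for large $K$, executed kicks satisfy $E\exp(\gamma\Delta_l)\le q_l$, and also $E\Lambda\le L+\varepsilon$ if $l=m$.

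We now work with moments of order $\gamma$:

$$\hat u_j=E\|X_j\|^\gamma,\qquad\hat w_j=h_j^\gamma,\qquad\hat U=\sum_j\hat w_j\hat u_j,$$

where $X_j$ is the $j$th component of the current parent. Define

$$\tau_l=(L+\varepsilon)\prod_{j>l}\frac{\ln K_{j-1}}{(1-3\varepsilon)B_j}.$$

Repeat the cycle of level 1 from Lemma 8 forever. By (13), after $i$ cycles $E\|X\|^\gamma\le C_H\bar q_1^{\,i}\|X_0\|^\gamma$. A cycle contains boundedly many iterations, so the same holds within cycle $i$ with a larger $C_H$. Markov's inequality and Borel–Cantelli give $\ln\|X_k\|\le-((1-3\varepsilon)B_1-o(1))i$ for $k$ in cycle $i$.

By the LLN, the long-run number of evaluations per cycle is at most $(1+o(1))\tau_1$, where $o(1)$ now refers to $K\to\infty$. The rule thus attains speed $(1-o(1))(1-3\varepsilon)B_1/\tau_1$. Letting $\varepsilon\to0$ and optimizing the $t_l^*$ proves (6).

For $m=1$, neither part imposes a condition on $K$, so the formula is exact. $\square$

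**Lemma 7.** *Fix $\bar t$. Uniformly in $x$ and $t_l\le\bar t$, the following hold with probability tending to one as $M,K\to\infty$.*

*(i) If $l=m$ is dominant, then $\Delta_m$ and $\Lambda$ equal their values for $A$ on the sphere in $\mathbb R^{n_m}$, run with parent $x_m$, step-size $\sigma$ and vectors $N_m^j$.*

*(ii) If $l<m$ and $y_m\ge\sqrt K$, then $\Delta_l\ge\Delta^\circ$, with equality if $l$ is dominant. Here $\Delta^\circ$ is distributed as $\ln\|u+t_lZ\|$ for the $(1,2_m)$-ES on the sphere in $\mathbb R^{n_l}$.*

*The exceptional events contribute $o(1)$ to the expectations of these variables, and of $\exp(\gamma\Delta_l)$ for $0<\gamma\le1$.*

*Proof.* (i) Delete from the scores all terms of levels $j<m$. Their expected absolute sum is at most $C(1/M+1/K)$. The remaining scores are the sphere scores multiplied by $\|\mathbf e_m\|\ge1/2$. Their inner and outer differences have bounded densities, so Lemma 5(ii) applies.

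(ii) Delete from the scores both terms of level $l$. Their expected absolute sum is at most $C$. The resulting pair index $J^\circ$ is independent of the $N_l^j$. The modified outer differences have densities at most $1/y_m$, so $\Pr(J\ne J^\circ)\le C/\sqrt K$ by Lemma 5. With $u=x_l/\|x_l\|$, take

$$\Delta^\circ=\min_\pm\ln\|u\pm t_lN_l^{J^\circ}\|.$$

If $l$ is dominant, $\xi_j$ and $\langle u,N_l^j\rangle$ have the same sign for all $j$ with probability $1-O(1/M)$. Equality then follows from (2).

All variables concerned are bounded in $L^2$, by Lemma 4(i) and $E\exp(2D)=1+nt^2$. Cauchy–Schwarz gives the last assertion. $\square$

**Lemma 8.** *Let $1\le l\le m$, in the setting of part (ii) above.*

*(a) For each $0<\eta\le1$ and large $K$, there is a finite sequence of kicks and words with the following property. If initially $\hat U_{\le l}\le\hat w_lz$ and $\hat u_j\le z$ for $j>l$, then each $\hat u_j$ with $j\le l$ grows by at most $\eta z$, and finally $\hat U_{>l}\le\eta\hat w_lz$. A* cycle *of level $l$, that is, a kick of level $l$ followed by this sequence, uses at most $(1+o(1))\tau_l$ evaluations in expectation from any point.*

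*(b) There are constants $\eta$ and $C_2\ge1$ such that, with $\Phi=\hat u_l+C_2\hat U_{>l}/\hat w_l$ and $\beta=\hat U_{<l}/\hat w_l$, the cycle satisfies*

$$\Phi^{\rm new}\le\bar q_l\Phi+C\beta,\qquad \hat u_j^{\rm new}\le\hat u_j+C(\Phi+\beta)\quad(j<l). \tag{13}$$

*Proof.* We first transfer Lemma 3(a), with a parameter $\eta_0$, to moments of order $\gamma$. For large $K$, the eigenspaces form a clustering. Apply the lemma conditionally on the initial point $x$, with

$$z(x)=\sum_{j\ge l}\|x_j\|^2+\sum_{j<l}(h_j/h_l)^2\|x_j\|^2 .$$

Let $\zeta=E(d\eta_0z(x))^{\gamma/2}$. By Jensen's inequality and subadditivity of $a\mapsto a^{\gamma/2}$, each $\hat u_j$ grows by at most $\zeta$, and finally $\hat w_j\hat u_j\le\hat w_l\zeta$ for $j\ge l$. Moreover, in terms of the initial values,

$$\zeta\le(d\eta_0)^{\gamma/2}\Big(\sum_{j\ge l}\hat u_j+\hat U_{<l}/\hat w_l\Big).$$

Choosing $\eta_0$ small, Lemma 3(a) therefore holds with hats on $u$, $w$ and $U$. A rule that knows $H$ simulates the probes without evaluations. The word thus uses at most $C\mathcal C_l=O(\tau_l)$ evaluations.

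For $l=m$, the empty sequence satisfies (a). We again use downward induction.

*From (a) at $l$ to (b) at $l$.* Let $\alpha=\hat U_{>l}/\hat w_l$. If the kick is skipped, then $\|x_l\|^\gamma\le M^\gamma\sum_{j\ne l}(h_j/h_l)^\gamma\|x_j\|^\gamma$. After the kick, therefore, $\hat u_l$ is at most $q_l\hat u_l+M^\gamma(\alpha+\beta)$. By subadditivity, every $\hat u_j$ has grown by at most $C\hat u_l$.

So (a) applies with $z=C(\hat u_l+\alpha+\beta)$. Taking $C_2=M^\gamma/q_l$, we obtain

$$\Phi^{\rm new}\le q_l\Phi+M^\gamma\beta+(1+C_2)\,C\eta\,(\Phi+\beta).$$

Since $q_l<\bar q_l$, a small constant $\eta$ gives (13).

*From (b) at $l$ to (a) at $l-1$.* Let $\rho=K_{l-1}^\gamma$ and $r=\lceil\ln K_{l-1}/((1-3\varepsilon)B_l)\rceil$, so that $\bar q_l^{\,r}\le1/\rho$. Let $\omega$ be the transferred word of level $l$ with a small parameter $\eta'$. Run $\omega$, then $r$ cycles from (b), then $\omega$ again.

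The first $\omega$ has noise at most $\eta'z$ and leaves $\Phi\le C_2\eta'z$. As long as each $\hat u_j$ with $j<l$ has grown by at most $z/m$, we have $\beta\le2z/\rho$. After $i$ cycles, (13) then gives

$$\Phi\le C(\eta'\bar q_l^{\,i}+1/\rho)z.$$

In particular, the hypothesis for the last $\omega$ holds with $Cz/\rho$ in place of $z$. This word leaves $\hat U_{\ge l}\le C\eta'\hat w_{l-1}z$.

Summing the growth bounds, each $\hat u_j$ with $j<l$ grows in total by at most $C(\eta'+r/\rho)z$. Here $C$ does not depend on $\eta'$, and $r/\rho\to0$ as $K\to\infty$. For small $\eta'$ and large $K$, the growth is at most $\eta z/m$. This justifies the bound on $\beta$ throughout and proves both inequalities in (a).

Finally, $r\to\infty$. The expected cost of a cycle of level $l-1$ is therefore at most

$$\lambda+O(\tau_l)+r(1+o(1))\tau_l=(1+o(1))\tau_{l-1}.\qquad\square$$

## References

- Jason M. Altschuler and Pablo A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.
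- Anne Auger, Dimo Brockhoff, and Nikolaus Hansen. Mirrored sampling and sequential selection for evolution strategies. Research Report RR-7249, INRIA, 2010.
- Anne Auger, Dimo Brockhoff, and Nikolaus Hansen. Analyzing the impact of mirrored sampling and sequential selection in elitist evolution strategies. In *Foundations of Genetic Algorithms (FOGA)*, 2011a.
- Anne Auger, Dimo Brockhoff, and Nikolaus Hansen. Mirrored sampling in evolution strategies with weighted recombination. In *GECCO*, 2011b.
- Armand Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
- Peter Hall and Christopher C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- Nikolaus Hansen. CMA-ES with two-point step-size adaptation. Research Report RR-6527, INRIA, 2008.
- Jens Jägersküpper. Rigorous runtime analysis of the (1+1) ES: 1/5-rule and ellipsoidal fitness landscapes. In *Foundations of Genetic Algorithms (FOGA)*, 2005.
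- Jonathan Kelner, Annie Marsden, Vatsal Sharan, Aaron Sidford, Gregory Valiant, and Honglin Yuan. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. In *COLT*, 2022. arXiv:2111.03137.
- Daiki Morinaga, Kazuto Fukuchi, Jun Sakuma, and Youhei Akimoto. Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. In *GECCO*, 2021. arXiv:2103.01578.
- Cheikh Touré, Anne Auger, and Nikolaus Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization*, 2023.
- Hao Wang, Michael Emmerich, and Thomas Bäck. Mirrored orthogonal sampling for covariance matrix adaptation evolution strategies. *Evolutionary Computation*, 27(4):699–725, 2019.
- David Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32:243–255, 1953.
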